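\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{condition}{Condition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\vc}[1]{\mathbf{#1}}

\begin{document}

\title{Two Entropy Power Inequalities for positively dependent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give conditions on the dependence structure alone under which Shannon's
Entropy Power Inequality holds for any number of real random variables, with
no conditioning and no error term. The result applies to variables which
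interact ferromagnetically through their signs, to strictly increasing
functions of the spins of the lattice $\varphi^4$ model in dimension at least
three up to its critical point, and to log-supermodular densities whose
$\psi$-mixing coefficient between each variable and the rest is at most
$\tanh 1$. We also prove Johnson's conditional Entropy Power Inequality for
all positively quadrant dependent pairs, and hence all FKG pairs, without
log-concavity. Variances and joint entropies are assumed finite throughout.
\end{abstract}

Write $H$ for differential entropy in nats, and set $N(X)=e^{2H(X)}$ and
$N(X|Y)=e^{2H(X|Y)}$. The inequality of Shannon \cite{shannon} and Stam
\cite{stam} is the following.

\begin{theorem}\label{thm:epi}
If $X_1,\ldots,X_n$, $n\geq2$, are independent, with finite variances and
entropies, then
\begin{equation}\label{eq:epi}
N(X_1+\cdots+X_n)\geq N(X_1)+\cdots+N(X_n),
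\end{equation}
and equality holds exactly when they are all normal.
\end{theorem}

Negatively dependent variables can cancel, so some hypothesis is needed. For
the corresponding statement about variances, positive dependence is enough.
One would like to know how far the same is true of entropy power.

Takano \cite{takano} and Rioul \cite{rioul1} obtain (\ref{eq:epi}) for
dependent variables from conditions on the Fisher informations of a whole
family of normal perturbations. Johnson \cite{johnson} relaxes Takano's
condition at the price of conditioning. He proves that
\begin{equation}\label{eq:johnson}
N(X+Y)\geq N(X|Y)+N(Y|X)
\end{equation}
if the two marginal scores remain non-negatively correlated under
perturbation. He notes that this covers FKG pairs with log-concave densities,
and ends by seeking a natural condition in terms of the $\psi$-mixing
coefficient. Writing $X_{-i}=(X_k)_{k\neq i}$, Madiman, Melbourne and Roberto
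\cite{mmr} show that every log-supermodular joint density satisfies
\begin{equation}\label{eq:mmr}
N(X_1+\cdots+X_n)\geq\sum_i N(X_i|X_{-i}).
\end{equation}
They also give (\ref{eq:epi}) up to a correction factor, defined by an integral
of Fisher informations which depends on the marginals.

We prove two results. Theorem \ref{thm:cepi} establishes (\ref{eq:johnson})
whenever a single rank correlation is non-negative, and so for every FKG pair,
with neither log-concavity nor log-supermodularity. Example \ref{ex:fail} shows
that the conditioning cannot be removed under quadrant dependence. Our main
result, Theorem \ref{thm:main}, removes it for any $n$, provided that certain
regression functions have slopes between $0$ and $1$. The marginals play no
part in this hypothesis. Corollary \ref{cor:spins} verifies it for several
strongly dependent spin systems. Corollary \ref{cor:psi} deduces
(\ref{eq:epi}) for log-supermodular densities with $\psi$-mixing coefficients
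at most $\tanh1=0.76\ldots$, a threshold which does not depend on $n$. We do
not prove (\ref{eq:epi}) for all log-supermodular densities.

Call $\vc{X}=(X_1,\ldots,X_n)$ {\em regular} if it has a joint density, finite
variances and finite joint entropy. The entropies in
(\ref{eq:epi})--(\ref{eq:mmr}) are then finite. We write $F_X$ and $Q_X$ for the
distribution and quantile functions of $X$, $\phi$ and $\Phi$ for the standard
normal density and distribution function, and $I$ for mutual information.
`Increasing' is meant weakly.

A pair is {\em positively quadrant dependent} if
$\pr(X\leq x,Y\leq y)\geq F_X(x)F_Y(y)$ for all $x,y$. Increasing functions of
$X$ and of $Y$ then have non-negative covariance, which vanishes only if they
are independent \cite{lehmann}. A family is {\em FKG} if any two increasing
functions of it have non-negative covariance, so FKG pairs are positively
quadrant dependent. A density or mass function $p$ is {\em log-supermodular}
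if $p(x\wedge y)p(x\vee y)\geq p(x)p(y)$. Such laws are FKG, and the conditional
mean of one coordinate is increasing in the value of another.
Log-supermodularity survives multiplying by functions of single coordinates,
and grouping the values of each coordinate into intervals. For these facts see
\cite{fkg,karlin}.

The first lemma is the one-dimensional entropy form of the functional
Santal\'o inequality (see Fathi \cite{fathi}). We include a direct proof.

\begin{lemma}\label{lem:santalo}
If $A$ and $B$ are increasing functions of the same real random variable, and
have finite variances and entropies, then
$$\cov(A,B)\geq \frac{e^{H(A)+H(B)}}{2\pi e}.$$
\end{lemma}
\begin{proof}
The pair has the law of $(Q_A(U),Q_B(U))$, with $U$ uniform on $(0,1)$. Put
$k(s,t)=\min(s,t)-st$. By Hoeffding's covariance identity,
$$\cov(A,B)=\iint k(s,t)\,dQ_A(s)\,dQ_B(t)
\geq\iint k(s,t)Q_A'(s)Q_B'(t)\,ds\,dt.$$
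Let $j(s)=\phi(\Phi^{-1}(s))$. For $Z$ standard normal, the same identity gives
$$\int_0^1\frac{k(s,t)}{j(t)}\,dt=\cov\left(1\{\Phi(Z)>s\},Z\right)=j(s).$$
Hence $k(s,t)/(j(s)j(t))$ is a probability density on the unit square with
uniform marginals. Jensen's inequality for this density yields
$$\log\cov(A,B)\geq\int_0^1\log(jQ_A')+\int_0^1\log(jQ_B').$$
If $A$ has density $p_A$ then $Q_A'=1/p_A(Q_A)$ almost everywhere, so
$\int\log Q_A'=H(A)$. The same holds for $B$, and
$\int\log j=-\frac12\log(2\pi e)$.
\end{proof}

We apply this after conditioning on $X+Y$. Whatever their joint law, $X$ and
$-Y$ then move together.

\begin{theorem}[Conditional inequality for FKG pairs]\label{thm:cepi}
Let $(X,Y)$ be regular. Put $X^*=\Phi^{-1}(F_X(X))$, $Y^*=\Phi^{-1}(F_Y(Y))$ and
$r=\ep X^*Y^*$. If $r\geq0$, then
$$(1-r^2)N(X+Y)\geq N(X|Y)+N(Y|X)+2r\sqrt{N(X|Y)N(Y|X)},$$
with equality when the pair is jointly normal. In particular
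(\ref{eq:johnson}) holds for every regular positively quadrant dependent pair,
with equality only for independent normals.
\end{theorem}
\begin{proof}
Let $W=X+Y$. The variables $X^*,Y^*$ are standard normal, and determine $X,Y$
respectively, almost surely. Since $H(W|X)=H(Y|X)$ and $H(W|Y)=H(X|Y)$, we can
define $\alpha,\beta\in(0,\pi/2]$ by
$$\sin^2\alpha=e^{-2I(X^*;W)}=\frac{N(Y|X)}{N(W)},\qquad
\sin^2\beta=e^{-2I(Y^*;W)}=\frac{N(X|Y)}{N(W)}.$$
Thus $N(X^*|W)=2\pi e\sin^2\alpha$ and $N(Y^*|W)=2\pi e\sin^2\beta$.

Given $W=w$, both $X^*$ and $-Y^*$ are increasing functions of $X$. For almost
every $w$ their conditional variances and entropies are finite. Lemma
\ref{lem:santalo}, followed by Jensen's inequality in $w$, gives
$$-\ep\cov(X^*,Y^*|W)\geq\sin\alpha\sin\beta.$$
In the same way $\ep\var(X^*|W)\geq\sin^2\alpha$, so the variance of
$\ep(X^*|W)$ is at most $\cos^2\alpha$. Likewise that of $\ep(Y^*|W)$ is at most
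$\cos^2\beta$. By Cauchy--Schwarz,
\begin{eqnarray*}
r&=&\cov\left(\ep(X^*|W),\ep(Y^*|W)\right)+\ep\cov(X^*,Y^*|W)\\
&\leq&\cos\alpha\cos\beta-\sin\alpha\sin\beta\;=\;\cos(\alpha+\beta).
\end{eqnarray*}
For $r\geq0$ it follows that
\begin{eqnarray*}
1-r^2\;\geq\;\sin^2(\alpha+\beta)
&=&\sin^2\alpha+\sin^2\beta+2\cos(\alpha+\beta)\sin\alpha\sin\beta\\
&\geq&\sin^2\alpha+\sin^2\beta+2r\sin\alpha\sin\beta.
\end{eqnarray*}
Multiplying by $N(W)$ gives the inequality. For a normal pair, $r$ is the
correlation and $N(X|Y)=2\pi e(1-r^2)\var X$, so equality holds.

Finally, positive quadrant dependence gives $r\geq0$. Equality in
(\ref{eq:johnson}) forces $r=0$ and hence independence, and Theorem
\ref{thm:epi} applies.
\end{proof}

For instance, (\ref{eq:johnson}) holds for any two block sums of an FKG family,
provided that they form a regular pair. To see that conditioning is needed,
define as in \cite{johnson}
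$$\psi(X,Y)=\operatorname*{ess\,sup}
\left|\frac{p_{X,Y}(x,y)}{p_X(x)p_Y(y)}-1\right|,$$
the essential supremum being taken under the product of the marginals.

\begin{example}\label{ex:fail}
There are regular positively quadrant dependent pairs, with standard normal
marginals and arbitrarily small $\psi(X,Y)$, for which $N(X+Y)<N(X)+N(Y)$.
\end{example}
\begin{proof}
Take a smooth, compactly supported $\chi\geq0$, not identically zero, and
consider
$$\Phi(x)\Phi(y)\left(1+\frac{\Phi(-x)\Phi(-y)}{\omega}\right)
-\frac{\varepsilon}{\omega^{2}}\chi(x)\chi(y)\cos(\omega(x+y)).$$
Its mixed derivative is
$\phi(x)\phi(y)(1+O(1/\omega))+\varepsilon\chi(x)\chi(y)\cos(\omega(x+y))$,
uniformly in $x,y$. For small $\varepsilon>0$ and large $\omega$, it is
therefore the distribution function of a regular pair with standard normal
marginals and $\psi=O(\varepsilon+1/\omega)$. For large $\omega$ it is also at
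least $\Phi(x)\Phi(y)$.

Fix $\varepsilon$ and let $\omega\to\infty$. The density of $X+Y$ differs from
the $N(0,2)$ density by $\varepsilon(\chi*\chi)(w)\cos(\omega w)$, up to an error
which vanishes in $L^1$. By Pinsker's inequality, its relative entropy from
$N(0,2)$ stays bounded away from zero. Since $\ep(X+Y)^2\to2$, we obtain
$\limsup N(X+Y)<4\pi e=N(X)+N(Y)$.
\end{proof}

We turn to (\ref{eq:epi}) itself. We describe the dependence of $\vc{X}$
through a vector $\vc{S}$ of `spins', which may be discrete or continuous, and
whose scale we are free to choose.

\begin{condition}\label{cond:spins}
There are increasing functions $s_i$ such that, with $S_i=s_i(X_i)$, the $X_i$
are independent given $\vc{S}$, and the conditional law of $X_i$ depends only
on $S_i$.
\end{condition}

This is automatic if the $s_i$ are strictly increasing. It also holds if
$\vc{X}$ has density $q(s_1(x_1),\ldots,s_n(x_n))\prod_if_i(x_i)$ for
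probability densities $f_i$, since weighting a product law by a function of
$\vc{S}$ does not alter the conditional laws given $\vc{S}$.

A {\em tilt} of the law of $\vc{S}$ is obtained by weighting it by
$\exp(\sum_i(h_iS_i-m_iS_i^2))$ and normalizing, where $h_i\in\mathbb{R}$ and
$m_i\geq0$. Let $\kappa\geq1$ be a constant.

\begin{condition}\label{cond:slope}
The vector $\vc{S}$ has all exponential moments, and its variances are bounded
uniformly over tilts. Under every tilt, and for $i\neq k$, a version of
$g_{ik}(x)=\ep(S_k|S_i=x)$ satisfies
$$0\leq g_{ik}(x')-g_{ik}(x)\leq\kappa(x'-x)$$
for all $x<x'$ in the support of $S_i$.
\end{condition}

The first sentence is automatic for bounded spins. Neither condition is
affected by strictly increasing transformations of the $X_i$.

Fix $\lambda_i>0$ with $\sum_i\lambda_i=1$, and put $a_i=\sqrt{\lambda_i}$ and
$V_i=a_iS_i$. For an independent standard normal vector $\vc{Z}$ and $t\geq0$,
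define
$$\vc{Y}_t=t\vc{V}+\vc{Z},\qquad
M(t)=\int_0^tu\,\ep\var\Big(\sum_i\lambda_iS_i\,\Big|\,\vc{Y}_u\Big)\,du.$$
Note that it is the spins which are perturbed, not the summands. The law of
$\vc{S}$ given $\vc{Y}_t=y$ is the tilt with $h_i=ta_iy_i$ and
$m_i=t^2\lambda_i/2$.

The next proposition uses the heat flow transport of Kim and Milman \cite{kim},
together with Rioul's device \cite{rioul2} of varying one Gaussian direction
while conditioning on the others. Positive dependence makes the transport
order-preserving, and its off-diagonal derivatives then give a gain which is
the same for all marginals.

\begin{proposition}\label{prop:transport}
Suppose that Condition \ref{cond:slope} holds, and fix $t>0$. Let $T_i$ be
continuously differentiable, with $T_i'>0$, and suppose that each
$\xi_i=T_i(Y_{t,i})$ has finite variance and entropy. Then
$$H\Big(\sum_i\xi_i\Big)\geq
\sum_i\lambda_i\Big(H(\xi_i)-\frac12\log\lambda_i-I(S_i;Y_{t,i})\Big)+M(t).$$
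\end{proposition}
\begin{proof}
Let $p_u(y)=\ep\prod_i\phi(y_i-uV_i)$ be the density of $\vc{Y}_u$. Let $b_u(y)$
and $\Sigma_u(y)$ be the mean and covariance matrix of $\vc{V}$ given
$\vc{Y}_u=y$. These are smooth in $(u,y)$, and differentiation shows that
$$\partial_up_u+\operatorname{div}(p_ub_u)=0,\qquad\nabla b_u=u\Sigma_u.$$
By Condition \ref{cond:slope} the entries of $\Sigma_u$ are bounded. They are
non-negative, because $\cov(S_i,S_k)=\cov(S_i,g_{ik}(S_i))$ under any tilt.
The equation
$$\partial_u\Theta_u(z)=b_u(\Theta_u(z)),\qquad\Theta_0(z)=z,$$
therefore defines diffeomorphisms $\Theta_u$ of $\mathbb{R}^n$ for all $u\geq0$.
The equation for $p_u$ shows that $p_u(\Theta_u)\det\nabla\Theta_u$ is constant
in $u$, so $\Theta_u(\vc{Z})$ has the law of $\vc{Y}_u$.

Consider the directional derivative $v(u,z)=\nabla\Theta_u(z)\,a$, where
$a=(a_1,\ldots,a_n)$. It solves $\partial_uv=u\Sigma v$ with $v(0,z)=a$, where
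$\Sigma=\Sigma_u(\Theta_u(z))$. Hence $v_i\geq a_i$, and $v$ is bounded for
$u\leq t$. As $\Sigma$ is symmetric with non-negative entries,
$$\partial_u\sum_i\lambda_i\log v_i
=\frac u2\sum_{i,k}\Sigma_{ik}
\left(\lambda_i\frac{v_k}{v_i}+\lambda_k\frac{v_i}{v_k}\right)
\geq u\sum_{i,k}\Sigma_{ik}a_ia_k.$$
The last sum is the variance of $\sum_i\lambda_iS_i$ given
$\vc{Y}_u=\Theta_u(z)$. Integrating in $u$ and $z$,
\begin{equation}\label{eq:growth}
\sum_i\lambda_i\ep\log v_i(t,\vc{Z})\geq
\frac12\sum_i\lambda_i\log\lambda_i+M(t).
\end{equation}

Now realize $\xi_i$ as $T_i(\Theta_{t,i}(\vc{Z}))$, and write
$\vc{Z}=Z_0a+\vc{Z}^\perp$, where $Z_0=a\cdot\vc{Z}$ is standard normal and
independent of $\vc{Z}^\perp$. For fixed $\vc{Z}^\perp$, the sum $\sum_i\xi_i$ is
a function of $Z_0$ with derivative $\sum_iT_i'v_i>0$. Conditioning reduces
entropy and the logarithm is concave, so
\begin{eqnarray*}
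H\Big(\sum_i\xi_i\Big)&\geq&H(Z_0)+\ep\log\sum_iT_i'v_i\\
&\geq&H(Z_0)+\sum_i\lambda_i
\left(\ep\log T_i'+\ep\log v_i-\log\lambda_i\right).
\end{eqnarray*}
Here $\log T_i'$ is integrable, being the difference of the log-densities of
$Y_{t,i}$ and $\xi_i$, and
$$\ep\log T_i'=H(\xi_i)-H(Y_{t,i})=H(\xi_i)-H(Z_0)-I(S_i;Y_{t,i}).$$
Substituting this and (\ref{eq:growth}) completes the proof.
\end{proof}

It remains to compare the gain $M(t)$ with the information terms. This is
where the upper bound on the slopes is used.

\begin{lemma}\label{lem:info}
Under Condition \ref{cond:slope}, and if each $I(S_i;S_{-i})$ is finite,
$$M(t)\geq\sum_i\lambda_i
\left(I(S_i;Y_{t,i})-(1-\kappa^{-1})I(S_i;S_{-i})\right).$$
\end{lemma}
\begin{proof}
We use de Bruijn's identity in the form given by Guo, Shamai and Verd\'u
\cite{gsv}: for any $\vc{V}$ with finite second moments,
\begin{equation}\label{eq:immse}
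I(\vc{V};t\vc{V}+\vc{Z})=\int_0^tu\sum_k\ep\var(V_k|u\vc{V}+\vc{Z})\,du.
\end{equation}
Apply this once as it stands and once conditionally on $S_i$, and subtract.
By the chain rule and the law of total variance, $I(S_i;\vc{Y}_t)=A_i+B_i$,
where
$$A_i=\int_0^tu\lambda_i\ep\var(S_i|\vc{Y}_u)\,du,\qquad
B_i=\int_0^tu\sum_{k\neq i}\lambda_k\ep\var(g_{ik}(S_i)|\vc{Y}_u)\,du,$$
and $g_{ik}$ is the regression function under the tilt determined by
$\vc{Y}_u$.

Both $g_{ik}(x)$ and $\kappa x-g_{ik}(x)$ are increasing, so under that tilt
they have non-negative covariance as functions of $S_i$. That is,
$$\var(g_{ik}(S_i)|\vc{Y}_u)\leq\kappa\cov(S_i,S_k|\vc{Y}_u).$$
Expanding the variance in the definition of $M(t)$, we deduce that
\begin{equation}\label{eq:AB}
M(t)\geq\sum_i\lambda_i(A_i+\kappa^{-1}B_i)
=\sum_i\lambda_i\left(\kappa^{-1}I(S_i;\vc{Y}_t)+(1-\kappa^{-1})A_i\right).
\end{equation}
Clearly $I(S_i;\vc{Y}_t)\geq I(S_i;Y_{t,i})$. Conditioning further on $S_{-i}$
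reduces the expected variance in $A_i$, and makes the other coordinates of
$\vc{Y}_u$ irrelevant. So by (\ref{eq:immse}) and data processing,
\begin{eqnarray*}
A_i\;\geq\;I(S_i;Y_{t,i}|S_{-i})&=&I(S_i;Y_{t,i})-I(S_{-i};Y_{t,i})\\
&\geq&I(S_i;Y_{t,i})-I(S_i;S_{-i}).
\end{eqnarray*}
Inserting these two bounds in (\ref{eq:AB}) proves the lemma.
\end{proof}

In passing to limits we use the following semicontinuity. If $W_m\to W$ in
law, with bounded second moments, then
\begin{equation}\label{eq:usc}
H(W)\geq\limsup_mH(W_m).
\end{equation}
Indeed $H(W)$ equals $\log2+\ep|W|$ minus the relative entropy from the density
$e^{-|w|}/2$. The first moments converge, and relative entropy is lower
semicontinuous.

\begin{theorem}[Entropy Power Inequality for dependent variables]
\label{thm:main}
If $\vc{X}$ is regular and satisfies Conditions \ref{cond:spins} and
\ref{cond:slope}, then
\begin{equation}\label{eq:main}
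N(X_1+\cdots+X_n)\geq\sum_iN(X_i)^{1/\kappa}N(X_i|X_{-i})^{1-1/\kappa}.
\end{equation}
In particular, if $\kappa=1$ then Shannon's inequality (\ref{eq:epi}) holds.
\end{theorem}
\begin{proof}
Put $\delta_i=(1-\kappa^{-1})I(X_i;X_{-i})$, so that the $i$th term on the right
of (\ref{eq:main}) is $N(X_i)e^{-2\delta_i}$. Note that
$I(S_i;S_{-i})\leq I(X_i;X_{-i})<\infty$.

Let $Q_i^\varepsilon$ be the quantile function of the convolution of the law of
$X_i$ with $N(0,\varepsilon)$. This convolution has a smooth positive density,
and entropy at least $H(X_i)$. Write $U_{t,i}=F_{Y_{t,i}}(Y_{t,i})$. Taking
$T_i=Q_i^\varepsilon\circ F_{Y_{t,i}}$ in Proposition \ref{prop:transport}, and
using Lemma \ref{lem:info}, we find that
\begin{equation}\label{eq:linear}
H\Big(\sum_iQ_i^\varepsilon(U_{t,i})\Big)\geq
\sum_i\lambda_i\Big(H(X_i)-\delta_i-\frac12\log\lambda_i\Big).
\end{equation}

Set $F_i^-(s)=\pr(S_i<s)$ and $F_i^+(s)=\pr(S_i\leq s)$. By dominated
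convergence, as $t\to\infty$,
\begin{eqnarray*}
U_{t,i}&=&\int\Phi(ta_i(S_i-s)+Z_i)\,\pr(S_i\in ds)\\
&\longrightarrow&U_i:=F_i^-(S_i)+\left(F_i^+(S_i)-F_i^-(S_i)\right)\Phi(Z_i).
\end{eqnarray*}
Given $\vc{S}$, the $U_i$ are independent and uniform on the intervals
$[F_i^-(S_i),F_i^+(S_i)]$, which may be single points.

The same is true of the $F_{X_i}(X_i)$. They lie in these intervals because
$s_i$ is increasing. If $s$ is an atom of $S_i$, then the event $\{S_i=s\}$ is
contained in $\{F_i^-(s)\leq F_{X_i}(X_i)\leq F_i^+(s)\}$ and has the same
probability, so $F_{X_i}(X_i)$ is uniform on that interval given $S_i=s$.
Condition \ref{cond:spins} then identifies the joint law given $\vc{S}$. Hence
$(Q_{X_i}(U_i))_i$ has the law of $\vc{X}$.

Now let $t\to\infty$ and then $\varepsilon\to0$ in (\ref{eq:linear}). The second
moments stay bounded, $Q_i^\varepsilon$ is continuous, and
$Q_i^\varepsilon\to Q_{X_i}$ almost everywhere. Two applications of
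(\ref{eq:usc}) show that the right side of (\ref{eq:linear}) is a lower bound
for $H(\sum_iX_i)$. Choosing $\lambda_i$ proportional to $N(X_i)e^{-2\delta_i}$
gives (\ref{eq:main}).
\end{proof}

The bound (\ref{eq:mmr}) is the limit of (\ref{eq:main}) as $\kappa\to\infty$.
At the other end, $\kappa=1$ is compatible with strong dependence.

For the third case below, recall that the $\varphi^4$ model on a finite graph
has density proportional to
$$\exp\Big(\beta\sum_{\{i,l\}}x_ix_l-\sum_i(\gamma x_i^4+\mu x_i^2)\Big),
\qquad\gamma>0,\quad\mu\in\mathbb{R},$$
where the first sum is over edges. Its critical point $\beta_c$ in dimension
$d$ is the supremum of those $\beta$ for which the susceptibility
$\sum_k\ep S_0S_k$ is bounded over all $d$-dimensional discrete tori.

\begin{corollary}\label{cor:spins}
Shannon's inequality (\ref{eq:epi}) holds for a regular $\vc{X}$ in each of the
following cases.
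\begin{enumerate}
\item[(a)] $\vc{X}$ has density
$q(1\{x_1>c_1\},\ldots,1\{x_n>c_n\})\prod_if_i(x_i)$, where the $c_i$ are
constants, the $f_i$ are probability densities and $q$ is log-supermodular on
$\{0,1\}^n$. In particular $q$ may be the weight of a ferromagnetic Ising model
on any graph, at any temperature and in any external field.
\item[(b)] Each $X_i$ is a strictly increasing function of $S_i$, where
$\vc{S}$ has density proportional to
$\exp(-\sum_{i<k}P_{ik}(x_i-x_k)-\sum_iP_i(x_i))$, for real convex functions
$P_{ik}$ and strongly convex functions $P_i$.
\item[(c)] Each $X_i$ is a strictly increasing function of $S_i$, where
$\vc{S}$ is the $\varphi^4$ model on a finite set $\Lambda\subset\mathbb{Z}^d$,
with $d\geq3$ and $0\leq\beta\leq\beta_c$.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition \ref{cond:spins} holds in each case, with $S_i=1\{X_i>c_i\}$ in (a).
We check Condition \ref{cond:slope} with $\kappa=1$.

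(a) Every tilt is log-supermodular, so $g_{ik}$ is increasing. It takes values
in $[0,1]$, so $g_{ik}(1)-g_{ik}(0)\leq1$.

(b) A tilt only adds convex functions to the $P_i$. Strong convexity gives the
exponential moments and, by the Brascamp--Lieb inequality \cite{bl}, a uniform
bound on the variances. If $P$ is convex then $e^{-P(x-y)}$ is
log-supermodular. So under each tilt, both $\vc{S}$ and
$(S_i,(S_i-S_k)_{k\neq i})$ have log-supermodular densities. Hence $g_{ik}(x)$
and $x-g_{ik}(x)$ are both increasing.

(c) We use three known facts. The first two concern $\varphi^4$ models with
arbitrary non-negative couplings and site-dependent coefficients $\mu_i$.
\begin{itemize}
\item In any external field, $\cov(S_l,S_k)$ lies between $0$ and the value of
$\ep S_lS_k$ in zero field. This is the inequality of Ding, Song and Sun
\cite{dss}, in the form of \cite[Proposition 2.4]{bd}, where it is also used
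to control tilts.
\item In zero field, $\ep S_lS_k$ is non-negative, increasing in the couplings
and decreasing in each $\mu_i$ (the Griffiths inequalities \cite{ginibre}).
\item On a torus $\mathbb{T}$ of even side, the Fourier transform
$\widehat C\geq0$ of $k\mapsto\ep S_0S_k$ satisfies
$2d\beta\,\widehat C(p)\leq1/(1-D(p))$ for $p\neq0$, where
$D(p)=d^{-1}\sum_j\cos p_j$ (the infrared bound \cite{fss}).
\end{itemize}
The exponential moments are finite, and the first two facts bound the
variances uniformly over tilts. Under a tilt, and given $S_i=x$, the other
spins form a $\varphi^4$ model on $\Lambda\setminus\{i\}$ with an external field
and with $\mu_l\geq\mu$. Summing over the neighbours $l$ of $i$ in $\Lambda$,
$$0\leq g_{ik}'(x)=\beta\sum_{l}\cov(S_l,S_k|S_i=x)
\leq R:=\beta\sum_{l}\ep_\Lambda S_lS_k,$$
where $\ep_\Lambda$ refers to the untilted model. Embed $\Lambda$ in a large even
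torus. By the second and third facts,
$$R\leq\frac{2d\beta}{|\mathbb{T}|}\sum_pD(p)\cos(p\cdot(i-k))\widehat C(p)
\leq\frac{2d\beta\,\widehat C(0)}{|\mathbb{T}|}
+\frac1{|\mathbb{T}|}\sum_{p\neq0}\frac{|D(p)|}{1-D(p)}.$$
For $\beta<\beta_c$ the susceptibility $\widehat C(0)$ is bounded, so the first
term vanishes as the torus grows. Write $G_d=\int(1-D)^{-1}$, integrating over
the uniform law on $[-\pi,\pi]^d$. Since $\int D^2/(1-D)=G_d-1$,
Cauchy--Schwarz gives
$$R\leq\int\frac{|D|}{1-D}\leq\sqrt{G_d(G_d-1)}.$$
Averaging over triples of coordinates, Jensen's inequality shows that
$G_d\leq G_3$, and Watson's integral \cite{watson} is $G_3=1.516\ldots$. Thus
$R<0.89$. As $R$ is continuous in $\beta$ for fixed $\Lambda$, we have
$R\leq0.89$ at $\beta_c$ too.
\end{proof}

Case (a) is sharp even when the spins agree perfectly. Take $X_i=\sigma R_i$,
where $\sigma$ is a fair sign and the $R_i$ are independent $N(m,1)$ variables
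conditioned to be positive. The sign multiplies both sides of (\ref{eq:epi}) by
$4$, so their ratio tends to $1$ as $m\to\infty$. The bound (\ref{eq:mmr}) loses
this factor of $4$.

We finish with the question about mixing coefficients raised in
\cite{johnson}. No spins are given here, so we construct them from odds ratios.

\begin{corollary}\label{cor:psi}
Let $\vc{X}$ be regular with a log-supermodular density, and suppose that
$\psi(X_i,X_{-i})\leq\tanh\theta$ for every $i$, where $0\leq\theta<\infty$. Then
(\ref{eq:main}) holds with $\kappa=\max(1,\theta)$. In particular, Shannon's
inequality (\ref{eq:epi}) holds if $\psi(X_i,X_{-i})\leq\tanh1$ for every $i$.
\end{corollary}
\begin{proof}
Divide the range of each $X_i$ into $K$ intervals of probability $1/K$, and let
$C_i=c_i(X_i)\in\{1,\ldots,K\}$ be the index of the interval containing $X_i$.
The mass function $q$ of $\vc{C}$ is log-supermodular. Write $q(c,\eta)$ for its
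value at $C_i=c$, $C_{-i}=\eta$. Integrating the mixing bound gives
$$q(c',\eta)\leq\frac{1+\tanh\theta}{1-\tanh\theta}\,q(c,\eta)
=e^{2\theta}q(c,\eta)$$
for all $c,c',\eta$. Changing one coordinate at a time, we see that $q>0$
everywhere. Let $\eta^+=(K,\ldots,K)$ and $\eta^-=(1,\ldots,1)$, and define
$$\sigma_i(c)=\log\frac{q(c,\eta^+)}{q(c,\eta^-)},\qquad S_i=\sigma_i(C_i).$$

For $c<c'$, the function $\ell(\eta)=\log(q(c',\eta)/q(c,\eta))$ is increasing
and has modulus at most $2\theta$. Its oscillation is therefore
$$\ell(\eta^+)-\ell(\eta^-)=\sigma_i(c')-\sigma_i(c)\in[0,4\theta].$$
So $\sigma_i$ is increasing, with oscillation at most $4\theta$. If
$\sigma_i(c')=\sigma_i(c)$ then $\ell$ is constant, and the constant is $0$
because $C_i$ is uniform. Hence $q$ is a function of the spins alone.

Under any tilt, the law of $C_{-i}$ given $C_i=c'$ is its law given $C_i=c$,
weighted by $e^\ell$. Interpolate between the two with the weights $e^{u\ell}$,
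$0\leq u\leq1$. The mean of $S_k$ has derivative $\cov(S_k,\ell)$, which is at
most a quarter of the product of the two oscillations. Together with
log-supermodularity, this shows that
$$0\leq\ep(S_k|C_i=c')-\ep(S_k|C_i=c)\leq\theta(\sigma_i(c')-\sigma_i(c)).$$
Thus Condition \ref{cond:slope} holds with $\kappa=\max(1,\theta)$.

Let $\vc{X}^K$ have density
$K^nq(c_1(x_1),\ldots,c_n(x_n))\prod_ip_{X_i}(x_i)$. It is regular, satisfies
Condition \ref{cond:spins} with $s_i=\sigma_i\circ c_i$, and has the same
marginals as $\vc{X}$. Moreover
$$I(X_i^K;X_{-i}^K)=I(C_i;C_{-i})\leq I(X_i;X_{-i}).$$
By Theorem \ref{thm:main}, $N(\sum_iX_i^K)$ is at least the right side of
(\ref{eq:main}). We can couple $\vc{X}^K$ with $\vc{X}$ so that
$|F_{X_i}(X_i^K)-F_{X_i}(X_i)|\leq1/K$ for all $i$. Since $Q_{X_i}$ is continuous
almost everywhere, $\vc{X}^K\to\vc{X}$ in law as $K\to\infty$, and
(\ref{eq:usc}) completes the proof.
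\end{proof}

By Example \ref{ex:fail}, log-supermodularity cannot be replaced in Corollary
\ref{cor:psi} by quadrant dependence, however small the mixing coefficient. We
do not claim that the constant $\tanh1$ is optimal, and we have not been able
to decide whether log-supermodularity alone implies (\ref{eq:epi}) for every
$n$.

\end{document}
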